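\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\Dt}{\Delta t}
\newcommand{\ddt}{\widetilde\delta}
\newcommand{\vp}{\varphi}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\divo}{div}

\title{Temporal Difference Learning with Known Drift\\ beyond the Monte Carlo Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a diffusion must be observed to learn its value function when the drift is known, but the noise and the reward are not. Without the drift, the squared error after time $T$ is at least of order $1/T$. With it, we show that one trajectory in dimension $d\ge3$ is worth about $T^{d/(d-2)}$ independent noiseless samples. This holds, up to logarithms, for arbitrary nonlinear parametrisations. For value functions in $H^{s+1}$ and $N$ observations, the minimax squared $H^1$ error is of order $T^{-2s/(d-2)}+N^{-2s/(2s+d-2)}$. A batched form of the stochastic TD(0) method of Kobeissi and Bach attains it. The optimal error in time $T$ is $e^{-\Theta(\sqrt T)}$ for $d=2$ and $e^{-\Theta(T)}$ for $d=1$. Combined with policy iteration, the same method is minimax optimal for drift control with a smooth Hamiltonian, and its total regret is bounded exactly when $d\le2s+2$.
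\end{abstract}

\section{Introduction}
Let $V$ be the value function of a diffusion on the $d$-dimensional torus, with discount rate $\rho>0$:
\begin{equation}\label{eq:V}
V(x)=\EE\Big[\int_0^\infty e^{-\rho t}r(X_t)\,dt\,\Big|\,X_0=x\Big],\qquad dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t .
\end{equation}
Kobeissi and Bach \cite{KB} showed that a learner who knows $b$, but not $\sigma$, can correct the temporal difference so that its variance stays bounded as the time step vanishes. They obtained the rate $1/k$ from $k$ independent transitions with fixed linear features. They left open the rates for dependent observations, for nonlinear parametrisations, and for control, which was their main motivation.

A physical system provides one trajectory. A faster sensor gives more transitions, but not a longer trajectory. The value of high-frequency learning therefore depends on what can be learnt in a given \emph{physical time} $T$. If $b$ is unknown, the squared error is at least of order $1/T$ at every frequency. Indeed, take $\sigma=I$ and $r=\sin(2\pi x_1)$. The drifts $0$ and $T^{-1/2}e_1$ give path laws at relative entropy $1/2$, and value functions at distance of order $T^{-1/2}$. We show that knowing the drift removes this barrier, and we find the one that replaces it.

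\subsection{Definitions of the main objects}
\paragraph{The temporal difference.} For a transition $(X,X')$ of duration $\Dt$ and an observed reward $R$, the stochastic temporal difference of \cite{KB} is
\begin{equation}\label{eq:td}
\ddt(v)=\tfrac1{\Dt}\big(v(X)-e^{-\rho\Dt}v(X')+(X'-X-\Dt\,b(X))\cdot\nabla v(X)\big)-R .
\end{equation}
We write $a=\sigma\sigma^\top$ and $\cL v=\rho v-\frac12\tr(aD^2v)-b\cdot\nabla v$, so that $\cL V=r$.

\paragraph{The control problem.} Under a control $u$, the drift is $b(x,u)$ and the reward is $r(x)-\psi(x,u)$. The optimal value function solves
\begin{equation}\label{eq:hjb}
\rho V^*-\tfrac12\tr(aD^2V^*)-\cH(x,\nabla V^*)=r,\qquad \cH(x,p)=\max_u\{b(x,u)\cdot p-\psi(x,u)\}.
\end{equation}
Problem \eqref{eq:V} is the case of one action and $\psi=0$, where $V^*=V$. A feedback is \emph{greedy} for $v$ if it is a Borel maximiser at $p=\nabla v(x)$. The regret is
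\[
\Reg(T)=\EE\int_0^Tg(X_t,u_t)\,dt,\qquad g(x,u)=\cH(x,\nabla V^*)-b(x,u)\cdot\nabla V^*+\psi(x,u)\ge0 .
\]
By It\^o's formula, $\Reg(\infty)/\rho$ bounds the integral over $t\ge0$ of the expected gap between $V^*(X_t)$ and the discounted reward collected after $t$.

\paragraph{Norms.} For $k\in\mathbb Z^d$, let $\jb k^2=1+4\pi^2|k|^2$. We write $\|w\|_t^2=\sum_k\jb k^{2t}|\hat w_k|^2$ for the squared $H^t$ norm, so $\|\cdot\|_0$ is the $L^2$ norm. The loss $\|v-V\|_1^2$ is equivalent to the loss $\ell$ of \cite{KB}. The time needed to resolve frequency $K\ge1$ is governed by
\[
\kappa_K=\sum_{\jb k\le K}\jb k^{-2}\asymp
\begin{cases}K^{d-2}&d\ge3,\\ \ln(2K)&d=2,\\ 1&d=1.\end{cases}
\]

\subsection{Motivations}
Known drift and unknown noise describe a system whose physics is understood but whose perturbations are not. Two effects then combine. First, averaging \eqref{eq:td} over many very short steps measures the Bellman residual almost exactly and almost instantly. Second, the residual is measured along the whole path. By time $T$, a path meets about $T/h^2$ cells of side $h$ out of $h^{-d}$, so it resolves the scale $h=T^{-1/(d-2)}$. Counting one sample per mixing time misses this second effect.

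\subsection{Main contributions}
\begin{itemize}
\item For any parametrisation, we prove an oracle inequality for \eqref{eq:hjb} with effective sample size $(T/\ln T)^{d/(d-2)}$, without Bellman completeness (Theorem~\ref{thm:gen}).
\item With linear features, batched stochastic TD(0) converges exponentially in physical time, down to the approximation and discretisation errors (Theorem~\ref{thm:lin}).
\item On Sobolev classes, it is minimax optimal in time and in number of observations simultaneously for $d\ge3$, with no logarithmic loss. For $d\le2$ it has the optimal order in the exponent (Theorems~\ref{thm:rate} and~\ref{thm:low}).
\item The approximate policy iteration sketched in \cite{KB} has minimax regret when built on this method (Theorems~\ref{thm:pi} and~\ref{thm:low}). For merely bounded rewards, the regret is bounded up to dimension four, and no further.
\end{itemize}

\section{Assumptions}
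\begin{description}
\item[A1 (coefficients).] The matrix $a$ is $M$-Lipschitz and $M^{-1}I\le a\le MI$. The functions $b,r,\psi$ are Borel, bounded by $M$, and continuous in $u$, which ranges over a compact metric space.
\item[A2 (information).] The learner knows $b$, $\psi$, $\rho$ and the constants in the assumptions, but not $\sigma$ or $r$. There is one trajectory, with arbitrary initial law. An observation at time $t$ consists of $X_t$, lifted to $\mathbb R^d$, and $R=r(X_t)+\zeta$. The noises $\zeta$ are centred, independent of each other and of the past, with variance at most $M$.
\item[A3 (smoothness).] $\|V^*\|_{s+1}\le M'$ for an integer $s\ge1$.
\item[A4 (Hamiltonian).] The gradient $\nabla_p\cH$ exists and is $M$-Lipschitz in $p$.
\end{description}
We assume A1 and A2 throughout. For $s=1$, A3 follows from A1. Assumption A4 covers drifts affine in $u$ with strongly convex costs on a convex action set. Reversibility is not assumed. Positive constants $c,C$ depend only on $d,\rho,M,M',s$.

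\section{Results in the general case}
Let the trajectory be driven by a fixed feedback with drift $b(x)$. Cut the torus into $n=K^d$ cubes of side $h=1/K$, with $K\ge2$, and set $t_j=jh^2$. Let $I$ be the set of indices $j$ with $t_j\le T$ such that the cube of $X_{t_j}$ contains no earlier $X_{t_i}$.

For each $j\in I$, put $Y_j=X_{t_{j+1}}$ and record $n$ consecutive transitions from time $t_{j+1}$, with $\Dt=n^{-2}$. Let $\overline\delta_j(v)$ be the average of \eqref{eq:td} over them. For a finite class $\cF$, define
\[
\hat v\in\operatorname*{argmin}_{v\in\cF}\sum_{j\in I}\hat f_j(v)^2,\qquad
\hat f_j(v)=\overline\delta_j(v)+b(Y_j)\cdot\nabla v(Y_j)-\cH(Y_j,\nabla v(Y_j)).
\]
This is the multi-step residual criterion of \cite{KB}, adapted to \eqref{eq:hjb} and restricted to one visit per cube.

\begin{theorem}\label{thm:gen}
Let $r$ and $b(\cdot)$ be $M$-Lipschitz, and let all $v\in\cF$ have $C^3$ norm at most $M$. If $T\ge C\kappa_K\ln n$, then
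\[
\EE\|\hat v-V^*\|_2^2\le C\min_{v\in\cF}\|v-V^*\|_2^2+C\,\frac{1+\ln|\cF|}{n}.
\]
One may thus take $n\asymp(T/\ln T)^{d/(d-2)}$ if $d\ge3$, $\ln n\asymp\sqrt T$ if $d=2$, and $\ln n\asymp T$ if $d=1$.
\end{theorem}

Infinite classes, such as smooth neural networks with bounded weights, are handled through nets. The error is then integrable in $T$, which gives finite regret.

\begin{corollary}\label{cor:gen}
Let $r$ and $\nabla_p\cH$ be $M$-Lipschitz in all their variables. Suppose that $V^*$ lies in a known class, bounded by $M$ in $C^3$, which has $\varepsilon$-nets in $C^2$ of size at most $(M/\varepsilon)^{d_\theta}$ for $\varepsilon\le1/2$, where $d_\theta\ge2$. Then some learner has $\Reg(\infty)\le Cd_\theta^{\max(0,1-2/d)}\ln^3d_\theta$.
\end{corollary}

\section{Convergence results in the linear setting}
\subsection{Stochastic TD(0) along a trajectory}
Let $v=\theta^\top\vp$, where the coordinates of $\vp$ are $C^2$ and orthonormal in $H^1$. This normalisation does not depend on the model. Let $S$ be their span, and set
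\[
\Lambda=\sup_{v\in S\setminus\{0\}}\frac{\|v\|_2}{\|v\|_1},\qquad
\kappa(\vp)=\sup_x|\vp(x)|^2+\inf_{K\ge1}\Big(\kappa_K+K^{-2}\sup_x\sum_j|\nabla\vp_j(x)|^2\Big).
\]
Take integers $\tau$ and $1/\Dt$. One update waits for one unit of time, records $n=\tau/\Dt$ consecutive transitions $(X_i,X_{i+1})$, and sets
\begin{equation}\label{eq:TD}\tag{TD0}
\theta^+=\theta-\frac\alpha n\sum_{i=1}^n\ddt_i(\theta^\top\vp)\,\vp(X_i).
\end{equation}

\begin{theorem}\label{thm:lin}
There are constants $\alpha,c_0,C_0>0$ and $\lambda\in(0,1)$, independent of the features, with the following property. If $\tau\ge C_0\kappa(\vp)$ and $\Dt\le c_0\Lambda^{-2}$, then for every $v^\circ\in S$ the $J$-th iterate satisfies
\[
\EE\|v_J-v^\circ\|_1^2\le\lambda^J\|v_0-v^\circ\|_1^2+C\|v^\circ-V\|_1^2+C\Dt\,(1+\|v^\circ\|_2^2).
\]
\end{theorem}

There is no term in $1/T$. Moreover, for $d\ge3$, any $d_\theta$ Fourier features (with sines and cosines paired) have $\kappa(\vp)\le Cd_\theta^{1-2/d}$, as one sees by taking $K=d_\theta^{1/d}$. The number of parameters learnt can therefore far exceed the number of mixing times observed.

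\subsection{Rates on Sobolev classes}
The Fourier features at level $K$ are $1$, $\sqrt2\cos(2\pi k\cdot x)/\jb k$ and $\sqrt2\sin(2\pi k\cdot x)/\jb k$, with one $k$ from each pair $\pm k\ne0$ such that $\jb k\le K$. They satisfy $\kappa(\vp)\le3\kappa_K$ and $\Lambda\le K$.

For $K=2^J$, the procedure $\mathrm{TD}(K,\Dt)$ starts from $v=0$. At each level $2^j$, $j=0,\dots,J$, it makes $p_0$ updates \eqref{eq:TD} with $\tau=\lceil3C_0\kappa_{2^j}\rceil$. Here $p_0$ is a constant with $\lambda^{p_0}\le2^{-2s-2}$.

\begin{theorem}\label{thm:rate}
Assume A3 and let $T,N\ge1$. If $d\ge3$, then $\mathrm{TD}(K,\Dt)$, with suitable $K$ and $\Dt\asymp K^{-2s}$, uses at most $N$ observations in $[0,T]$ and achieves
\[
\EE\|v-V\|_1^2\le C\big(T^{-\frac{2s}{d-2}}+N^{-\frac{2s}{2s+d-2}}\big).
\]
With no limit on $N$, it achieves $Ce^{-c\sqrt T}$ if $d=2$ and $Ce^{-cT}$ if $d=1$.
\end{theorem}

\subsection{Approximate policy iteration}
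One iteration runs the current feedback $u$ and evaluates it by $\mathrm{TD}(K,\Dt)$, with drift $b(x,u(x))$ and rewards $R-\psi(X,u(X))$. It then replaces $u$ by a feedback that is greedy for the output. Stage $l=l_0,l_0+1,\dots$ consists of $p_1$ iterations with $K=2^l$ and $\Dt\le c_0K^{-2s-1}$. The first feedback is arbitrary, and no exploration is added.

\begin{theorem}\label{thm:pi}
Assume A3 and A4. For suitable constants $l_0,p_1$ and all $T\ge1$,
\[
\Reg(T)\le C\quad\text{if }d\le2s+2,\qquad\qquad\Reg(T)\le CT^{1-\frac{2s}{d-2}}\quad\text{if }d>2s+2 .
\]
\end{theorem}

\subsection{Optimality}
For evaluation, take $b=0$. For control, take $b(x,u)=ue_1$, $\psi=u^2/2$ and $u\in[-1,1]$, which satisfies A4. Let $X_0$ be uniform and let $M,M'$ be large enough. The suprema below are over all $(\sigma,r)$ satisfying A1 and A3.

\begin{theorem}\label{thm:low}
Let $T$ be large. Every learner, even one that observes $(X_t,r(X_t))_{t\le T}$ continuously and without noise, satisfies
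\[
\sup\EE\|\hat v-V\|_1^2\ge\begin{cases}cT^{-\frac{2s}{d-2}}&d\ge3,\\ e^{-C\sqrt T}&d=2,\\ e^{-CT}&d=1,\end{cases}
\qquad\qquad\sup\Reg(T)\ge cT^{1-\frac{2s}{d-2}}\quad(d\ge3).
\]
For $d\ge3$ and $s\ge2$, these bounds remain true when $r$ is known and only $\sigma$ is unknown. For $d\ge3$, a learner that observes at most $N$ rewards, with standard Gaussian noise, also satisfies $\sup\EE\|\hat v-V\|_1^2\ge cN^{-2s/(2s+d-2)}$, whatever $T$ is.
\end{theorem}

In particular, $N$ observations already give the best possible rate when packed into a time $N^{(d-2)/(2s+d-2)}\ll N$. Waiting for them to become independent gains nothing.

\section{Extensions and limitations}
\subsection{Extensions}
\paragraph{An approximate drift.} Suppose that \eqref{eq:td} uses $\hat b$ with $|\hat b-b|\le\eta$. This adds $(b-\hat b)\cdot\nabla v(X)$ to $\ddt$, and hence $C\eta^2\|v\|_1^2$ to the bound \eqref{eq:noise} below. If $\eta$ is below a constant, Theorem~\ref{thm:lin} therefore holds with the extra term $C\eta^2\|v^\circ\|_1^2$. The fast convergence continues until the modelling error is reached.

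\subsection{Limitations}
The noise is uncontrolled and non-degenerate, states are observed exactly, and feedbacks act in continuous time. The regret bounds use time steps that tend to zero. The constants depend on $d$, and the tuning uses $M$ and $s$. Theorem~\ref{thm:gen} is a statistical statement: its minimiser may be hard to compute, and we do not claim that it is sharp for every class.

\section{Related works}
\paragraph{Continuous-time TD learning.} The correction \eqref{eq:td}, its multi-step average and the identity \eqref{eq:energy} appear in \cite{KB}. A martingale approach is developed in \cite{JZ}, and $H^1$ approximation bounds are proved in \cite{MZ}. The closest statistical result is that of Mou \cite{M25}, on model-free LSTD along one trajectory. It requires $T$ nearly linear in the number of features, and its squared error has a term in $1/T$. Mou \cite{M26} gives model-free oracle inequalities for control with convex classes. The normalisation in \eqref{eq:TD} is the linear case of the Sobolev proximal step used there. Our rates do not contradict these results, which do not use the drift.

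\paragraph{Regret.} Logarithmic or nearly logarithmic regret is known for parametric models with unknown drift \cite{BGHZ,BHX}. Like these works, we use that the loss of a greedy policy is quadratic in the estimation error. Our improvement step is a performance-difference argument \cite{KL}.

\paragraph{Geometry of paths.} The exponent $d-2$ is familiar from cover times \cite{DPR,DPRZ}, estimation of invariant measures \cite{DR,DGNT} and recovery of topology from a path \cite{G}. Lemma~\ref{lem:sample}(c) is a cover-time bound of this kind. For invariant measures, the squared error never decays faster than $1/T$.

\paragraph{Noiseless approximation.} Repeatedly estimating a residual from fresh samples is known to give geometric convergence \cite{GM} and, with growing spaces, optimal approximation rates \cite{Kr}. The procedure $\mathrm{TD}(K,\Dt)$ borrows this idea. Lemmas~\ref{lem:var} and~\ref{lem:prod} show that it works on one trajectory, with batches of duration $K^{d-2}$ in place of $K^d$.

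\section{Conclusion}
When the drift is known, high-frequency learning is limited by the regions that the trajectory has not yet visited, and no longer by the central limit theorem. The stochastic temporal difference reaches this limit, for evaluation and for drift control.

\appendix
\section{Standard facts from the PDE literature}
Fix a Borel drift with $|b|\le M$. The generator is $L=\rho-\cL=\frac12\divo(a\nabla\cdot)+\tilde b\cdot\nabla$, with $\tilde b$ bounded. Let $P_t$ be its semigroup and $m$ its invariant density. All constants below are uniform in $b$.

\paragraph{F1} \cite{Ar}. For $t\le1$, the lifted process has a transition density between $ct^{-d/2}e^{-C|x-y|^2/t}$ and $Ct^{-d/2}e^{-c|x-y|^2/t}$. On the torus, the density is thus at most $Ct^{-d/2}$ for $t\le1$. It lies in $[c,C]$ for $t\ge1$, and so does $m$. Since $\int|w(x+z)-w(x)|^pdx\le|z|^p\int|\nabla w|^p$, we get, for $X_0\sim m$,
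\begin{equation}\label{eq:incr}
\EE|w(X_t)-w(X_0)|^p\le Ct^{p/2}\textstyle\int|\nabla w|^p,\qquad t\le1,\quad p\in\{1,2\}.
\end{equation}

\paragraph{F2} \cite[Ch.~1]{BKRS}. The density $m$ is bounded in $W^{1,p}$ for every $p<\infty$. By Sobolev embedding and duality, multiplication by $m$ or $1/m$ is bounded on $H^1$ and on $H^{-1}$.

\paragraph{F3} \cite[Ch.~9]{GT}, \cite{Kry}. For $1<p<\infty$, the operator $\cL:W^{2,p}\to L^p$ is invertible, with norm and inverse norm at most $C_p$, and $\cL^{-1}$ preserves positivity. Equation \eqref{eq:hjb} has a unique solution in $\bigcap_pW^{2,p}$. It is the value of its own greedy feedback, so $\|V^*\|_2$, $\nabla V^*$ and $g$ are bounded by $C$.

\paragraph{Energy estimates.} The divergence form gives $\|\cL w\|_{-1}\le C\|w\|_1$. From $\int L(w^2)\,dm=0$ we get
\begin{equation}\label{eq:energy}
\textstyle\int w\,\cL w\,dm=\rho\int w^2dm+\frac12\int a\nabla w\cdot\nabla w\,dm\ge c\|w\|_1^2 .
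\end{equation}
For $w_t=P_tw$, we have $\frac d{dt}\frac14\int a\nabla w_t\cdot\nabla w_t=-\|\partial_tw_t\|_0^2+\int\partial_tw_t\,\tilde b\cdot\nabla w_t\le C\|\nabla w_t\|_0^2$. Gronwall's lemma gives
\begin{equation}\label{eq:grad}
\|\nabla P_tw\|_0\le C\|\nabla w\|_0\qquad(t\le1).
\end{equation}

\section{Proof of the main results}
The lemmas used here are proved in Appendix~\ref{sec:tech}.

\subsection{Proof of Theorem \ref{thm:gen} and Corollary \ref{cor:gen}}
Let $f_v=\rho v-\frac12\tr(aD^2v)-\cH(\cdot,\nabla v)-r$, so $|f_v|\le C$ on $\cF$. Since $\cH$ is $M$-Lipschitz in $p$, we can write $\cH(\cdot,\nabla v)-\cH(\cdot,\nabla V^*)=\beta\cdot\nabla(v-V^*)$ with $\beta$ Borel and $|\beta|\le M$. Applying F3 with drift $\beta$ gives
\begin{equation}\label{eq:equiv}
c\|v-V^*\|_2\le\|f_v\|_0\le C\|v-V^*\|_2 .
\end{equation}
Put $\Sigma(v)=\sum_{j\in I}f_v(Y_j)^2$ and $E=\sum_{j\in I}\max_v|\hat f_j(v)-f_v(Y_j)|^2$. Lemma~\ref{lem:burst} and $|I|\le n$ give $\EE E\le C$. For any $v^\circ\in\cF$, the definition of $\hat v$ gives $\Sigma(\hat v)^{1/2}\le\Sigma(v^\circ)^{1/2}+2E^{1/2}$. By Lemma~\ref{lem:sample}(a),
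\[
\EE\Sigma(\hat v)\le Cn\|f_{v^\circ}\|_0^2+C .
\]
Let $\mathcal C$ be the event $|I|=n$. Apply Lemma~\ref{lem:sample}(b) to $f_v^2/C$, then Markov's inequality and a union bound:
\[
\PP\Big(\mathcal C,\ \max_{v\in\cF}\big(cn\|f_v\|_0^2-\Sigma(v)\big)>Cx\Big)\le|\cF|e^{-x}.
\]
Integrating in $x$ gives $cn\,\EE[1_{\mathcal C}\|f_{\hat v}\|_0^2]\le\EE\Sigma(\hat v)+C(1+\ln|\cF|)$. By Lemma~\ref{lem:sample}(c), the complement of $\mathcal C$ contributes at most $C/n$ to $\EE\|f_{\hat v}\|_0^2$. The theorem follows from \eqref{eq:equiv}.

For the corollary, use phases $l=1,2,\dots$. Phase $l$ plays greedily for the previous estimate, initially $0$. Its drift $\nabla_p\cH(x,\nabla\hat v(x))$ is $C$-Lipschitz. During the phase, apply the theorem with $K=2^l$ and a $2^{-dl}$-net, which takes time $Cl\kappa_{2^l}$. By \eqref{eq:breg} below, the feedback of phase $l$ satisfies
\[
\EE\textstyle\int g(x,u(x))\,dx\le w_l:=C\min(1,d_\theta l2^{-dl}).
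\]
Lemma~\ref{lem:pi}(a) and Jensen's inequality bound the regret by $C\sum_l(l\kappa_{2^l}w_l+w_l^{1/d})$. Splitting this sum where $2^{dl}\asymp d_\theta\ln d_\theta$ gives the claim. \qed

\subsection{Proof of Theorem \ref{thm:lin}}
Condition on the past at the start of an update, so that $v=\theta^\top\vp$ is fixed. Let $f=\cL(v-V)$, $\kappa=\kappa(\vp)$ and
\[
\xi=\frac1n\sum_{i=1}^n\ddt_i(v)\vp(X_i)-\int f\vp\,dm .
\]

\emph{First step: the noise is proportional to the error.} We claim that, if $\tau\ge\kappa$,
\begin{equation}\label{eq:noise}
\EE|\xi|^2\le C\frac\kappa\tau\|v-V\|_1^2+C\Dt\,(1+\|v\|_2^2).
\end{equation}
After the unit wait, the state has density at most $Cm$ by F1. As $|\xi|^2\ge0$, it suffices to treat the stationary process. With $f_\Delta(x)=\EE[\ddt(v)\mid X=x]$, write
\[
\xi=\frac1n\sum_i(\ddt_i-f_\Delta(X_i))\vp(X_i)+\Big[\frac1n\sum_i(f_\Delta\vp)(X_i)-\int f_\Delta\vp\,dm\Big]+\int(f_\Delta-f)\vp\,dm .
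\]
We bound the mean squares of the three terms.
\begin{itemize}
\item The first is an average of martingale differences. It contributes at most $\kappa\,\EE\ddt^2/n=(\kappa/\tau)\Dt\,\EE\ddt^2$.
\item For the second, apply Lemma~\ref{lem:var} to each coordinate and sum using Lemma~\ref{lem:prod}. It contributes at most $C(\kappa/\tau)(\|f_\Delta\|_{-1}^2+\Dt\|f_\Delta\|_0^2)$.
\item By Bessel's inequality in $H^1$ and F2, the third contributes at most $C\|f_\Delta-f\|_{-1}^2$.
\end{itemize}
Now $\|f\|_{-1}\le C\|v-V\|_1$ and $\|f_\Delta\|_0^2\le C\EE\ddt^2$, so Lemma~\ref{lem:td} gives \eqref{eq:noise}.

\emph{Second step: contraction.} Let $v^\circ=\theta^{\circ\top}\vp$, $e=\theta-\theta^\circ$ and $A=\int\vp\,\cL\vp^\top dm$. Then $|e|=\|v-v^\circ\|_1$ and
\[
e^+=(I-\alpha A)e-\alpha\textstyle\int\vp\,\cL(v^\circ-V)\,dm-\alpha\xi .
\]
By \eqref{eq:energy}, $e^\top Ae\ge c|e|^2$. By Bessel's inequality and F2, $|\int\vp\,\cL w\,dm|\le C\|w\|_1$ for every $w$, and in particular $|Ae|\le C|e|$. Hence $|(I-\alpha A)e|\le(1-c_1\alpha)|e|$ for small constants $\alpha,c_1$.

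Insert $\|v\|_2\le\|v^\circ\|_2+\Lambda|e|$ in \eqref{eq:noise}. Minkowski's inequality gives
\[
(\EE|e^+|^2)^{1/2}\le\Big(1-c_1\alpha+C\alpha\big(\sqrt{\kappa/\tau}+\Lambda\sqrt{\Dt}\big)\Big)|e|+C\|v^\circ-V\|_1+C\sqrt{\Dt}\,(1+\|v^\circ\|_2).
\]
Choose $C_0\ge1$ and $c_0\le1$ so that the factor of $|e|$ is at most $1-c_1\alpha/2$. Square using Young's inequality, and iterate. \qed

\subsection{Proof of Theorem \ref{thm:rate}}
Let $\Pi_K$ be the projection on the frequencies $\jb k\le K$, and let $\Dt\le c_0K^{-2}$. Let $x_j$ be $\EE\|v-V\|_1^2$ at the end of level $2^j$, with $x_{-1}=\|V\|_1^2$. Apply Theorem~\ref{thm:lin} with $v^\circ=\Pi_{2^j}V$, for which $\|v^\circ\|_2\le C$ by F3. With Pythagoras' theorem, this gives
\[
x_j\le2^{-2s-2}x_{j-1}+C\|V-\Pi_{2^j}V\|_1^2+C\Dt .
\]
For $K=2^J$ we have $\sum_{j=0}^J2^{-(2s+2)(J-j)}1_{\jb k>2^j}\le2\min(1,\jb k/K)^{2s+2}$. So, without using A3, the output satisfies
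\begin{equation}\label{eq:eps}
\EE\|v-V\|_1^2\le C\big(\varepsilon_K(V)^2+\Dt\big),\qquad
\varepsilon_K(w)^2:=\sum_k\jb k^2\min(1,\jb k/K)^{2s+2}|\hat w_k|^2 .
\end{equation}
The initial term is included, because $K^{-2s-2}\|V\|_1^2\le\varepsilon_K(V)^2$. Frequency by frequency, the norm $\varepsilon_K$ satisfies
\begin{equation}\label{eq:eps2}
\varepsilon_K(w)\le K^{-1}\|w\|_2,\qquad\sum_{l\ge0}4^{sl}\varepsilon_{2^l}(w)^2\le C\|w\|_{s+1}^2 .
\end{equation}
Under A3, with $\Dt\asymp K^{-2s}$, the error is thus at most $CK^{-2s}$.

The duration is at most $C\sum_{j\le J}\kappa_{2^j}$. This is of order $K^{d-2}$ for $d\ge3$, $\ln^2(2K)$ for $d=2$, and $\ln(2K)$ for $d=1$. For $d\ge3$, at most $CK^{2s+d-2}$ observations are used. Take the largest dyadic $K$ that the budgets allow, and output $0$ if there is none. \qed

\subsection{Proof of Theorem \ref{thm:pi}}
Let $V^u$ be the value of a feedback $u$, and let $G(u)=\int(V^*-V^u)\,dx$. By \eqref{eq:eps2} and Lemma~\ref{lem:pi}(b),
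\[
\varepsilon_K(V^u)^2\le2\varepsilon_K(V^*)^2+CK^{-2}G(u).
\]
No smoothness of the intermediate feedbacks is therefore needed. Put $z_l=\varepsilon_{2^l}(V^*)^2+2^{-(2s+1)l}$, so that $\sum_l4^{sl}z_l\le C$. By \eqref{eq:eps} and Lemma~\ref{lem:pi}(c), an iteration $u\mapsto u'$ in stage $l$ satisfies
\[
\EE G(u')\le(1-c_2+C4^{-l})\,\EE G(u)+Cz_l .
\]
Choose $l_0$ so that the factor is at most $1-c_2/2$, and $p_1$ so that $(1-c_2/2)^{p_1}\le2^{-2s-1}$.

Let $y_l$ be $\EE G$ at the start of stage $l$. Then $y_{l+1}\le2^{-2s-1}y_l+Cz_l$, so $\sum_l4^{sl}y_l\le C$. Every feedback of stage $l$ has $\EE G\le w_l:=y_l+Cz_l$, and $\sum_l4^{sl}w_l\le C$.

Let $T_l$ be the deterministic duration of stage $l$, and suppose that $T$ falls in stage $l_1$. Lemma~\ref{lem:pi}(a,b) and Jensen's inequality give
\[
\Reg(T)\le C\sum_{l\le l_1}\big(T_lw_l+w_l^{1/d}\big)\le C+C\max_{l\le l_1}4^{-sl}T_l .
\]
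If $d\le2$, then $T_l\le C(1+l)^2$. If $d\ge3$, then $T_l\asymp2^{l(d-2)}$ and $2^{l_1(d-2)}\le CT$. Both claims follow. \qed

\subsection{Proof of Theorem \ref{thm:low}}
\emph{First step: a family of models for $d\ge3$.} We use perturbations that affect the optimal control outside their support, where they cannot be observed.

Let $\Gamma$ be the Green function of $\rho-\frac12\Delta_x$ on the torus. It is smooth away from $0$, and $\partial_1^3\Gamma(z)=c_d\,\partial_1^3|z|^{2-d}+o(|z|^{-d-1})$ as $z\to0$, with $c_d>0$. At $-e_1$, the function $\partial_1^3|z|^{2-d}$ equals $d(d-1)(d-2)$. Fix $\epsilon\le1/4$ such that it is positive on $\overline B(-e_1,2\epsilon)$. Fix a nonzero smooth $\chi\ge0$ supported in $B(0,\epsilon)$.

Let $\mu>6$ be a large constant, $\gamma>0$ a small constant, and $h$ small. Choose $n\asymp h^{-d}$ points $z_i$, at mutual distance at least $\mu h$, with $B(z_i,3h)\subset\{1/8<x_2<3/8\}$. For $\omega\in\{\pm1\}^n$, set
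\[
f_\omega=\gamma h^{s+1}\partial_1^2\sum_i\omega_i\,\chi\Big(\frac{\cdot-z_i}h\Big),\qquad B_i=\overline B(z_i,\epsilon h),\qquad A_i=B(z_i-he_1,\epsilon h).
\]
Then $|f_\omega|\le C\gamma h^{s-1}$ and $\|f_\omega\|_{C^{s-1}}\le C\gamma$. Let $V_0=\sin(2\pi x_2)$ and $r_0=\rho V_0-\frac12\Delta_xV_0$. We use two families, both with $a=a_\omega I$:
\[
\text{(I)}\quad a_\omega=1,\ \ r=r_0+f_\omega;\qquad\qquad\text{(II)}\quad a_\omega=1+2f_\omega/\Delta_xV_0,\ \ r=r_0\quad(s\ge2).
\]
In (II), $a_\omega=1$ outside the balls $B_i$. Both families satisfy A1, with $a_\omega\ge1/2$. Flipping $\omega_i$ gives a vector $\omega^i$ and changes the model only on $B_i$.

Let $V_\omega$ be the solution of \eqref{eq:hjb}, where $\cH=0$ for evaluation. Since $\cH$ depends only on $p_1$ and $\partial_1V_0=0$, the function $y=V_\omega-V_0$ solves, in every case,
\[
\rho y-\tfrac12a_\omega\Delta_xy-\cH(\nabla y)=f_\omega .
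\]
Write $\cH(\nabla y)=\beta\cdot\nabla y$ with $|\beta|\le1$, and fix $p>d$. By F3, $\|y\|_{W^{2,p}}\le C\gamma$, so $|\nabla y|\le1$. Hence $\cH(\nabla y)$ is $0$ for evaluation and $\frac12(\partial_1y)^2$ for control. As $W^{k,p}$ is an algebra for $k\ge1$, iterating the equation gives $\|y\|_{W^{s+1,p}}\le C$. Thus A3 holds.

\emph{Second step: separation.} We claim that, for all $\omega$ and $i$,
\begin{equation}\label{eq:sep}
\omega_i\,\partial_1V_\omega\ge ch^s\quad\text{on }A_i .
\end{equation}
Let $w=\Gamma*f_\omega$. For $x\in A_i$,
\[
\partial_1w(x)=\gamma h^{s+1}\sum_j\omega_j\int\partial_1^3\Gamma(x-x')\,\chi\big((x'-z_j)/h\big)\,dx' .
\]
The term $j=i$ has sign $\omega_i$ and size at least $c\gamma h^s$. The other terms total at most $C\gamma h^s\mu^{-d-1}$.

Next, $|\Delta_xw|=2|\rho w-f_\omega|\le C\gamma h^{s-1}$. Writing $w$ through the heat semigroup gives
\[
|\nabla w|\le C\gamma\int_0^\infty\min(t^{-1/2}h^{s-1},t^{-3/2}h^{s+1})\,dt\le C\gamma h^s .
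\]
For some $|\beta'|\le1$,
\[
(\rho-\tfrac12a_\omega\Delta_x-\beta'\cdot\nabla)(y-w)=\cH(\nabla w)+\tfrac12(a_\omega-1)\Delta_xw .
\]
The right side is bounded by $C\gamma^2h^s$, using $s\ge2$ in (II). By F3, $|\nabla(y-w)|\le C\gamma^2h^s$. These constants do not depend on $\mu$ or $\gamma$. Fixing $\mu$ large and $\gamma$ small proves \eqref{eq:sep}.

\emph{Third step: evaluation.} Let $\PP_\omega$ be the law of the data. We follow Assouad's method \cite{Ts}, pairing $\omega$ with $\omega^i$ on each $A_i$. By \eqref{eq:sep}, the risk averaged over $\omega$ is at least
\[
ch^{2s+d}\sum_i2^{-n}\sum_\omega\big(1-\mathrm{TV}(\PP_\omega,\PP_{\omega^i})\big).
\]
This is at least $ch^{2s}$ whenever the average total variation is at most $1/2$.

Let $\tau_i$ be the hitting time of $B_i$. The laws $\PP_\omega$ and $\PP_{\omega^i}$ agree until $\tau_i$, so their total variation is at most $\PP_\omega(\tau_i\le T)$. From any stopping time, moving a distance $h$ takes longer than $ch^2$ with conditional probability at least $1/2$. By optional stopping, the expected number of balls hit is therefore
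\[
\textstyle\sum_i\PP_\omega(\tau_i\le T)\le C(1+T/h^2).
\]
This is at most $n/2$ when $h$ is a small multiple of $T^{-1/(d-2)}$, which gives the bound in $T$.

For the bound in $N$, use (I), where the law of the path does not depend on $\omega$. If $N_i$ counts the rewards observed in $B_i$, then $\mathrm{KL}(\PP_\omega,\PP_{\omega^i})\le Ch^{2s-2}\EE_\omega N_i$. The average over $i$ is at most $CNh^{2s+d-2}$. Take $h$ a small multiple of $N^{-1/(2s+d-2)}$ and apply Pinsker's inequality.

\emph{Fourth step: regret.} Here $g_\omega(x,u)=\frac12(u-\partial_1V_\omega(x))^2$, so \eqref{eq:sep} gives $g_\omega+g_{\omega^i}\ge ch^{2s}$ on $A_i$. For a non-anticipating learner, the law of the controlled process is given by Girsanov's theorem, and up to $\tau_i$ it is the same under $\omega$ and $\omega^i$. The regret averaged over $\omega$ is thus at least
\begin{equation}\label{eq:reglow}
ch^{2s}\sum_i2^{-n}\sum_\omega\EE_\omega\int_0^{T\wedge\tau_i}1_{A_i}(X_t)\,dt .
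\end{equation}
Let $\tau_i'$ be the hitting time of $\overline B(z_i,2h)$, and let $\Phi(q)=\int_h^qt^{1-d}e^{-8t}dt$. Let $z$ be a lift of $z_i$. For every control, the generator applied to $\Phi(|x-z|)$ is at most $(1-4a_\omega)\Phi'(|x-z|)$. This is at most $-c$ when $2h\le|x-z|\le\sqrt d+1$.

Use the nearest lift, and choose it again after each displacement of length one. This can only decrease $\Phi$. Since $\Phi\le Ch^{2-d}$, optional stopping gives $\EE_\omega\tau_i'\le Ch^{2-d}$. Choose $h$ so that $T$ is a large multiple of $h^{2-d}$. Then $\PP_\omega(0<\tau_i'\le T-1)\ge1/2$.

On this event, $X_{\tau_i'}$ lies on the sphere of radius $2h$ and $B_i$ has not been visited. In the shell $B(z_i,3h)\setminus B_i$ we have $a=I$. After rescaling space by $h$ and time by $h^2$, the process there is a Brownian motion with drift at most $h$. By Girsanov's theorem, it spends expected time at least $ch^2$ in $A_i$ before $\tau_i'+h^2$ and before leaving the shell. So \eqref{eq:reglow} is at least $ch^{2s+2-d}\asymp T^{1-2s/(d-2)}$.

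\emph{Fifth step: $d\le2$.} Take $a=I$ and $V=\pm h^{s+1}\chi(\cdot/h)$, with $\chi$ a nonzero smooth function supported in the unit ball. Let $r=\rho V-\frac12\Delta_xV$. These two models satisfy A1 and A3, and give the same data until the path hits $B(0,h)$. The risk is thus at least $ch^{2s+d}q_T$, where $q_T$ is the probability of avoiding this ball up to time $T$.

Let $P_t^0$ be the killed heat semigroup, and let $0\le\phi\le1$ be Lipschitz and vanish on the ball. The spectral theorem and Jensen's inequality give
\[
q_T\ge\textstyle\int\phi\,P_T^0\phi\ge\|\phi\|_0^2\exp\big(-T\|\nabla\phi\|_0^2/(2\|\phi\|_0^2)\big).
\]
Take $\phi=\ln(|x|/h)/\ln(1/(4h))$, truncated to $[0,1]$. For $d=2$, we have $\|\nabla\phi\|_0^2\le C/\ln(1/h)$, and we choose $h=e^{-\sqrt T}/8$. For $d=1$, we choose $h=1/8$. \qed

\section{Technical results}\label{sec:tech}
\subsection{Lemmas for the general case}
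The first lemma says that the points $Y_j$ behave like $n$ independent uniform samples.

\begin{lemma}\label{lem:sample}
Let $F$ be Borel with values in $[0,1]$, and let $\mathcal C=\{|I|=n\}$.
\begin{enumerate}
\item[(a)] $\EE\sum_{j\in I}F(Y_j)\le Cn\int F$.
\item[(b)] $\EE[1_{\mathcal C}\exp(-\sum_{j\in I}F(Y_j))]\le\exp(-cn\int F)$.
\item[(c)] If $T\ge C\kappa_K\ln n$, then $\PP(\mathcal C)\ge1-1/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The event $j\in I$ and the cube $Q_j$ of $X_{t_j}$ are known at time $t_j$. Each cube occurs at most once in $I$.

(a) The expectation is at most $\sum_Q\sup_{x\in Q}P_{h^2}F(x)$. By the Gaussian upper bound, this is at most $Ch^{-d}\int F$.

(b) Given the past at $t_j$, the density of $Y_j$ is at least $cn$ on $Q_j$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-F(Y_j)}$ is at most $\exp(-cn\int_{Q_j}F)$. The partial products over $j\in I$ of $\exp(cn\int_{Q_j}F-F(Y_j))$ thus form a supermartingale. On $\mathcal C$, the integrals add up to $\int F$.

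(c) Fix a cube and a starting point. Let $Z$ count the times $t_j\in[1,2]$ at which $X_{t_j}$ is in this cube. By F1 and the Markov property at the first such time,
\[
cK^{2-d}\le\EE Z\le C\,\PP(Z>0)\sum_{j=0}^{K^2}(1+j)^{-d/2}.
\]
Hence $\PP(Z>0)\ge c/\kappa_K$ in every dimension. Repeat this over intervals of length two and take a union bound over the cubes.
\end{proof}

\begin{lemma}\label{lem:burst}
Given the past at $t_{j+1}$, the mean of $\max_{v\in\cF}|\hat f_j(v)-f_v(Y_j)|^2$ is at most $C/n$.
\end{lemma}
\begin{proof}
Let $X_i$ be the recorded states and $\eta_i=X_{i+1}-X_i$. Uniformly in $v\in\cF$, Taylor's formula gives
\[
\ddt_i(v)=(\rho v-b\cdot\nabla v-r)(X_i)-\frac{\eta_i^\top D^2v(X_i)\eta_i}{2\Dt}-\zeta_i+O\big(\Dt+|\eta_i|+|\eta_i|^3/\Dt\big).
\]
Replacing $X_i$ by $Y_j$ costs $O(|X_i-Y_j|(1+|\eta_i|^2/\Dt))$. These errors have mean square at most $Cn\Dt=C/n$.

After averaging over $i$, the remaining error is $\frac12\tr((a(Y_j)-\hat a)D^2v(Y_j))-\frac1n\sum_i\zeta_i$, where $\hat a=\frac1n\sum_i\eta_i\eta_i^\top/\Dt$. Each $\eta_i\eta_i^\top/\Dt$ has conditional mean $a(X_i)+O(\sqrt{\Dt})$ and bounded conditional variance. So $\EE|\hat a-a(Y_j)|^2\le C/n$. The average of the $\zeta_i$ obeys the same bound.
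\end{proof}

\subsection{Lemmas for TD(0)}
\begin{lemma}\label{lem:td}
Let $X_0\sim m$, $v\in C^2$ and $\Dt\le1$. Put $f=\cL v-r$ and $f_\Delta(x)=\EE[\ddt(v)\mid X_0=x]$. Then
\[
\EE\,\ddt(v)^2\le C(1+\|v\|_2^2),\qquad\|f_\Delta-f\|_{-1}\le C\sqrt{\Dt}\,\|v\|_2 .
\]
\end{lemma}
\begin{proof}
By It\^o's formula,
\begin{align*}
\ddt(v)+R={}&\frac1{\Dt}\int_0^{\Dt}\Big(e^{-\rho t}\cL v(X_t)+(b(X_t)-b(X_0))\cdot\nabla v(X_0)\Big)dt\\
&+\frac1{\Dt}\int_0^{\Dt}\big(\nabla v(X_0)-e^{-\rho t}\nabla v(X_t)\big)\cdot\sigma(X_t)\,dW_t .
\end{align*}
The first bound follows from stationarity, It\^o's isometry and \eqref{eq:incr}.

For the second, stationarity gives $\EE[\phi(X_0)(F(X_t)-F(X_0))]=\EE[(\phi(X_0)-\phi(X_t))F(X_t)]$. Let $w$ be smooth. Use this identity for $(\phi,F)=(w,\cL v)$ together with \eqref{eq:incr} for $p=2$, and for $(\phi,F)=(w\nabla v,b)$ together with \eqref{eq:incr} for $p=1$. Both expressions are bounded by $C\sqrt t\,\|w\|_1\|v\|_2$, and so is the error from dropping $e^{-\rho t}$. Hence $|\int w(f_\Delta-f)\,dm|\le C\sqrt{\Dt}\,\|w\|_1\|v\|_2$, and F2 concludes.
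\end{proof}

The next bound is in the spirit of \cite{KV}. It is uniform in the time step.

\begin{lemma}\label{lem:var}
Let $(X_i)$ be the stationary process sampled with step $\Dt\le1$, and let $\tau=n\Dt\ge1$. For $F\in L^2$,
\[
\EE\Big|\frac1n\sum_{i=1}^nF(X_i)-\int F\,dm\Big|^2\le\frac C\tau\big(\|F\|_{-1}^2+\Dt\|F\|_0^2\big).
\]
\end{lemma}
\begin{proof}
Since $|\int F\,dm|\le C\|F\|_{-1}$, we may assume that $\int F\,dm=0$. Let $P=P_{\Dt}$. By \eqref{eq:energy},
\[
\textstyle\frac d{dt}\int(P_tw)^2dm=-\int a\nabla P_tw\cdot\nabla P_tw\,dm .
\]
With Poincar\'e's inequality, this shows that $w=\sum_{i\ge0}P^iF$ converges in $L^2$. We have $w=F+Pw$ and $\int w\,dm=0$.

Let $Q=\int(w^2-(Pw)^2)\,dm$. The same identity, \eqref{eq:grad} and Poincar\'e's inequality give
\[
Q\ge c\int_0^{\Dt}\|\nabla P_tw\|_0^2\,dt\ge c\Dt\,\|Pw\|_1^2 .
\]
On the other hand, $Q=\int(F^2+2F\,Pw)\,dm\le C\|F\|_0^2+C\|F\|_{-1}\|Pw\|_1$. Combining the two gives $Q\le C(\|F\|_0^2+\|F\|_{-1}^2/\Dt)$. Finally,
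\[
\sum_{i=1}^nF(X_i)=\sum_{i=1}^n\big(w(X_i)-Pw(X_{i-1})\big)+Pw(X_0)-Pw(X_n).
\]
The summands on the right are martingale differences of variance $Q$. So the second moment is at most $C(n+1/\Dt)Q\le CnQ$. Divide by $n^2$.
\end{proof}

The gain of two dimensions comes from the following inequality.

\begin{lemma}\label{lem:prod}
For $F\in L^2$, $\ \sum_j\|F\vp_j\|_{-1}^2\le4\kappa(\vp)\|F\|_{-1}^2$.
\end{lemma}
\begin{proof}
Fix $K\ge1$. By Bessel's inequality in $H^1$, $\sum_j|\widehat{(F\vp_j)}_k|^2\le\|Fe^{-2\pi ik\cdot x}\|_{-1}^2$. Therefore
\[
\sum_j\|\Pi_K(F\vp_j)\|_{-1}^2\le\sum_l|\hat F_l|^2\sum_{\jb k\le K}\jb k^{-2}\jb{l-k}^{-2}.
\]
Now $\jb k^{-2}\jb{l-k}^{-2}\le2\jb l^{-2}(\jb k^{-2}+\jb{l-k}^{-2})$. Also $\sum_{\jb k\le K}\jb{l-k}^{-2}\le\kappa_K$, since the centred lattice ball maximises this sum among sets of its cardinality. The low frequencies thus contribute at most $4\kappa_K\|F\|_{-1}^2$.

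For the high frequencies, write $F=w-\Delta_xw$, so that $\|w\|_1=\|F\|_{-1}$. Then $F\vp_j=-\divo(\vp_j\nabla w)+w\vp_j+\nabla w\cdot\nabla\vp_j$, and
\[
\|(I-\Pi_K)(F\vp_j)\|_{-1}\le\|\vp_j\nabla w\|_0+K^{-1}\|w\vp_j+\nabla w\cdot\nabla\vp_j\|_0 .
\]
The squares sum to at most $\big(4\sup|\vp|^2+2K^{-2}\sup\sum_j|\nabla\vp_j|^2\big)\|w\|_1^2$. Add the two contributions and optimise over $K$.
\end{proof}

\subsection{Policy improvement}
Assume A4. If $u'$ is a maximiser in \eqref{eq:hjb} at $p'$, then $b(x,u')=\nabla_p\cH(x,p')$. Hence, for every $p$,
\begin{equation}\label{eq:breg}
0\le\cH(x,p)-b(x,u')\cdot p+\psi(x,u')\le\tfrac M2|p-p'|^2 .
\end{equation}
For a feedback $u$, write $b^u,\psi^u,g^u,\cL_u$ for the associated functions and operator, and set $\bar g=\int g^u\,dx$.

\begin{lemma}\label{lem:pi}
Let $u$ be a Borel feedback.
\begin{enumerate}
\item[(a)] Running $u$ for a time $t$ from any state incurs regret at most $C(t\bar g+\bar g^{1/d})$.
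\item[(b)] $c\bar g\le G(u)\le C\bar g$ and $\|V^*-V^u\|_2^2\le CG(u)$.
\item[(c)] If $u'$ is greedy for $v\in C^1$, then $G(u')\le(1-c_2)G(u)+C\|v-V^u\|_1^2$, for a constant $c_2\in(0,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By F1, $\EE g^u(X_t)\le C\bar g$ for $t\ge1$. For $t\le1$, it is at most $C\min(1,t^{-d/2}\bar g)\le Ct^{-1/2}\bar g^{1/d}$. Integrate in time.

(b) We have $\int\cL_u^{-1}F\,dm=\rho^{-1}\int F\,dm$, where $m$ is the invariant density under $u$. Since $c\le m\le C$,
\begin{equation}\label{eq:comp}
\textstyle c\int F\le\int\cL_u^{-1}F\le C\int F\qquad\text{for all }F\ge0\text{ and all }u .
\end{equation}
Now $\cL_u(V^*-V^u)=g^u$ and $0\le g^u\le C$. Both claims follow from \eqref{eq:comp} and F3.

(c) Let $F=\cH(\cdot,\nabla V^u)-b^u\cdot\nabla V^u+\psi^u\ge0$. For any feedback $\tilde u$,
\[
\cL_{\tilde u}(V^{\tilde u}-V^u)=(b^{\tilde u}-b^u)\cdot\nabla V^u-\psi^{\tilde u}+\psi^u .
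\]
The right side is at most $F$, so taking $\tilde u$ optimal in \eqref{eq:comp} gives $G(u)\le C\int F$. For $\tilde u=u'$, it is at least $F-\frac M2|\nabla(v-V^u)|^2$ by \eqref{eq:breg}. Applying \eqref{eq:comp} to each term gives $G(u)-G(u')\ge c\int F-C\|v-V^u\|_1^2$. The two inequalities together prove the claim.
\end{proof}

\end{document}
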